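# A SHORT PROOF OF THE DIJKSTRA-BASED BOUNDS FOR SHORTEST PATHS IN CONSERVATIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a network with $m$ edges, $n$ vertices and no negative cycle, in which $n_0>0$ vertices are incident to negative edges. A. Nakayama and T. Anazawa proved that shortest paths from a source can be found in $O(n_0S(m,n))$ time, where $S(m,n)$ is the running time of Dijkstra's method. They also proved that, if the negative edges form an undirected forest, a loop with at most $n_0/2$ calls to that method and one further call suffice. We derive both assertions from a single lemma with a one-paragraph proof, and the second no longer needs the forest assumption. The algorithm is the known Bellman–Ford–Dijkstra hybrid, with two relaxation passes between consecutive calls instead of one. The edges at which successive calls get stuck on a fixed path are then negative and vertex-disjoint, so there are at most $n_0/2$ of them.

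**Keywords:** Combinatorial optimization, shortest path, negative length, Dijkstra's method, matching

## 1. Introduction

This paper gives a short proof of the main result of A. Nakayama and T. Anazawa [14]. We first review earlier work, then state that result and explain what is simplified, and finally fix the notation.

The problem is to find shortest paths from one vertex to all others in a digraph with $m$ edges, $n$ vertices and real edge lengths. For nonnegative lengths it is solved by Dijkstra's method [7], whose running time we denote by $S(m,n)$. For arbitrary lengths without negative cycles, the Bellman–Ford method [2] takes $O(mn)$ time. Faster randomized algorithms began with J.T. Fineman [10], and I.M. Hair et al. [12] have reached $m^{1+o(1)}$ time. Other work looks for deterministic methods that cost only a few calls to Dijkstra's method when negative edges are scarce. Examples are due to S. Fujishige [11] (for updating shortest paths), C.K. Yap [15], D. Cantone and S. Faro [5], and Y. Dinitz and R. Itzhak [8].

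The result of [14] belongs to this second group. Suppose that there is no negative cycle and that $n_0>0$ vertices are incident to negative edges. It has two parts.

- **(A)** The vertices reachable from the source, their distances, and their predecessors on shortest paths can be found in $O(n_0S(m,n))$ time ([14, Lemma 2.3 and Corollary 3.1]).
- **(B)** If the negative edges form an undirected forest, this can be done with a main loop of at most $n_0/2$ iterations ([14, Theorem 4.1]). Each iteration calls Dijkstra's method once, and one more call is made outside the loop.

The original proof eliminates negative edges one vertex at a time by changing a potential. It compares distances in five derived networks to obtain (A), and analyzes a special ordering of the vertices to obtain (B).

The simplest earlier proof of (A) that we know uses the Bellman–Ford–Dijkstra hybrid [8]. In the form used in [3, 4, 10], the hybrid alternates Dijkstra's method on the nonnegative edges with one relaxation pass over the negative edges. An induction shows that $h+1$ calls account for all paths with at most $h$ negative edges. This does not give (B), since $h$ can be $n_0-1$ even for a forest. We know of no earlier proof of (B) other than that of [14].

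We make two passes instead of one, and count *vertex-disjoint* negative edges. This proves (A) and (B) together, and proves (B) for every network without negative cycles. The proof uses no potential, derived network, vertex ordering or case distinction, and no distances restricted by the number of negative edges. For (A) taken alone it is about as long as the induction for the hybrid. The simplification is that this one argument now proves the whole result. Since the algorithm differs from those of [14], the equivalence of two of their implementations ([14, Theorem 3.1]) is neither needed nor reproved.

The ingredients are old. The alternation comes from the works just cited, and following labels along a fixed path is the textbook path-relaxation argument [6, Chapter 24]. J.Y. Yen [16] halved the number of Bellman–Ford rounds by using two specially ordered sweeps. A. Elmasry [9] repeats a linear-time step between calls to Dijkstra's method, in an algorithm that also changes potentials. (The time bound claimed there was refuted in [1] and is not used here.) Our contribution is the observation that two arbitrary passes force the disjointness in Lemma 2.1.

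A *network* $\mathcal N=(G,l)$ consists of a simple digraph $G=(V,E)$ and a length function $l:E\to\mathbb R$. A *walk* may repeat vertices and a *path* may not. Both are directed and may consist of a single vertex. The length $l(P)$ of a walk $P$ is the sum of its edge lengths. The network is *conservative* if no cycle has negative length. In that case, deleting cycles turns any walk into a path with the same ends and no greater length. For a source $s$, let $\operatorname{dist}(v)$ be the minimum length of an $s$-$v$-path, or $\infty$ if there is none.

Let $\nu$ be the largest number of pairwise vertex-disjoint negative edges. Every edge has two ends, so
$$\nu\le\lfloor n_0/2\rfloor. \tag{1}$$
As usual, additions and comparisons take unit time, and $S(m,n)=\Omega(m+n)$.

Section 2 contains the algorithm and the complete proof. Section 3, which that proof does not use, gives some consequences and examples.

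## 2. An Approach That Uses Two Relaxation Passes

### 2.1. Two operations on labels

We keep a *label* $d(v)\in\mathbb R\cup\{\infty\}$ at each vertex. An edge $e=(v,w)$ is *violated* if $d(w)>d(v)+l(e)$. To *relax* $e$ is to set
$$d(w)\leftarrow\min\{d(w),\,d(v)+l(e)\}.$$
Labels will change only by relaxation, so they never increase. We use two subroutines.

**Pass**: Relax every edge once, in any order.

**Dijkstra**: Set $U\leftarrow V$. While $U\neq\emptyset$, remove from $U$ a vertex of smallest label and relax the nonnegative edges leaving it.

The second is Dijkstra's method on the nonnegative edges, with the current labels as initial keys. It makes the usual $n$ insertions, $n$ deletions and at most $m$ key decreases, and takes $S(m,n)$ time. We need only the following standard property.

**Proposition 2.1.** When **Dijkstra** ends, every violated edge is negative.

*Proof.* Let $v$ be removed with label $\lambda$. At that moment, $v$ and all vertices in $U$ have labels at least $\lambda$. From then on only nonnegative edges leaving these vertices are relaxed, so every newly assigned label is at least $\lambda$. Hence $d(v)$ does not change again, and the nonnegative edges leaving $v$, once relaxed, stay unviolated. $\square$

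### 2.2. The algorithm

**TwoPassDijkstra**$(\mathcal N,s)$

**Input:** a conservative network $\mathcal N$ and a source $s$.

**Output:** $d(v)=\operatorname{dist}(v)$ for all $v\in V$, and the predecessor $p(v)$ on a shortest $s$-$v$-path for each reachable $v\ne s$.

(S1) Set $d(s)\leftarrow0$ and $d(v)\leftarrow\infty$ for $v\ne s$.

(S2) Call **Dijkstra**.

(S3) Repeat $\lfloor n_0/2\rfloor$ times: call **Pass**, **Pass**, **Dijkstra**.

(S4) Run a breadth-first search from $s$ on the edges $e=(v,w)$ with $d(w)=d(v)+l(e)<\infty$. Let $p$ be the parent function of the search tree.

**Theorem 2.1.** For every conservative network with $n_0>0$, **TwoPassDijkstra** is correct and runs in $O(n_0S(m,n))$ time. It calls Dijkstra's method $\lfloor n_0/2\rfloor$ times in its loop and once outside it.

The reachable vertices are those with finite distance, so the theorem contains both (A) and (B).

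### 2.3. Proof of Theorem 2.1

**Lemma 2.1.** In any network, run (S2) and $\nu$ iterations of (S3), starting from any labels $d_0$. Then $d(t)\le d_0(r)+l(P)$ for all vertices $r,t$ and every $r$-$t$-path $P$.

*Proof.* Write $P=(v_0,e_1,v_1,\dots,e_q,v_q)$, where $v_0=r$ and $v_q=t$. Call $v_j$ *good* if
$$d(v_j)\le d_0(r)+l(e_1)+\dots+l(e_j).$$
The vertex $v_0$ is good, good vertices stay good, and relaxing $e_j$ while $v_{j-1}$ is good makes $v_j$ good. Suppose that $t$ never becomes good. After each of the $\nu+1$ calls to **Dijkstra**, take the first vertex $v_j$ that is not good, and mark $e_j$. This edge is violated because $v_{j-1}$ is good, so it is negative by Proposition 2.1. If another call follows, the first pass before it makes $v_j$ good and the second makes $v_{j+1}$ good. The next marked edge therefore has index at least $j+2$. Since $P$ repeats no vertex, we have marked $\nu+1$ pairwise vertex-disjoint negative edges, contrary to the definition of $\nu$. $\square$

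*Proof of Theorem 2.1.* Every finite label $d(v)$ is the length of a walk from $s$ to $v$: this holds after (S1) and is preserved by relaxation. As $\mathcal N$ is conservative, $d\ge\operatorname{dist}$ throughout. Lemma 2.1 gives $d\le\operatorname{dist}$ after $\nu$ iterations. By (1), we have $d=\operatorname{dist}$ at the end of (S3).

In a conservative network, initial parts of shortest paths are shortest. Every edge of a shortest path from $s$ thus satisfies the equation in (S4), and the search finds all reachable vertices. Summing that equation along the tree path to $v$ shows that this path has length $d(v)$. Hence $p$ is correct.

There are $\lfloor n_0/2\rfloor+1$ calls to **Dijkstra**, and all other work takes $O(n_0(m+n))$ time. $\square$

## 3. Additional Consequences and Examples

The algorithm can take advantage of a small value of $\nu$ without computing it.

**Corollary 3.1.** Modify **TwoPassDijkstra** so that it goes to (S4) as soon as a call to **Dijkstra** leaves no violated edge. On a conservative network it remains correct and makes at most $\nu+1$ calls.

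*Proof.* Once no edge is violated, no relaxation changes a label, so stopping does not affect the final labels. After $\nu$ iterations we have $d=\operatorname{dist}$, which violates no edge. $\square$

The loop in [14] also yields a potential that makes all reduced lengths nonnegative. We obtain one with the same bound on the number of calls by starting from zero labels, as in D.B. Johnson's reweighting [13]. This tests conservativeness as well.

**Corollary 3.2.** In any network, set all labels to $0$ and run (S3) alone, which makes $\lfloor n_0/2\rfloor$ calls to **Dijkstra**. The network is conservative if and only if the resulting labels satisfy
$$l(e)+d(v)-d(w)\ge0\qquad(e=(v,w)\in E). \tag{2}$$

*Proof.* Step (S2) would not change the zero labels, so Lemma 2.1 applies with $d_0=0$. Suppose that the network is conservative, and let $e=(v,w)$. The label $d(v)$ is the length of a walk ending at $v$. Appending $e$ and deleting cycles gives a path $P$ ending at $w$, and
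$$d(w)\le l(P)\le d(v)+l(e).$$
Conversely, summing (2) around a cycle shows that its length is nonnegative. $\square$

Counting disjoint edges also gives a short proof of the iteration bound for the particular loop of [14, Theorem 4.1]. There the negative edges form an undirected forest. Each tree is given a root, and the vertices are examined once each, children before parents. A vertex is *selected* if it is a root with at least one remaining edge, or a non-root with at least two. The edges at a selected vertex are then deleted from the forest. Every iteration of that loop uses a new selected vertex, so the following statement gives the bound.

**Proposition 3.1.** If the negative edges form an undirected forest, at most $\nu\le n_0/2$ vertices are selected.

*Proof.* When $y$ is selected, it has a remaining edge to some child $c(y)$. That child was examined earlier and was not selected, since otherwise the edge would have been deleted. Different vertices have different children. Hence the negative edges joining the selected vertices $y$ to $c(y)$ are pairwise vertex-disjoint. $\square$

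**Remark.** The second pass cannot be dropped, and the number of iterations in (S3) cannot be lowered, even for forests. Let $G$ be a path starting at $s$ whose $n_0-1$ edges are all negative, and let each pass take the edges from last to first. Then **Dijkstra** changes nothing, and each pass labels one new vertex. With one pass per iteration we would need $n_0-1$ iterations. With two we need exactly $\lceil(n_0-1)/2\rceil=\lfloor n_0/2\rfloor$.

We end with a numerical example that is not covered by (B). Let $V=\{1,\dots,5\}$ and $s=1$, with the following edges.

| edge | (1,2) | (1,5) | (2,3) | (2,4) | (3,4) | (4,5) |
|---|---|---|---|---|---|---|
| length | 2 | 3 | −1 | −2 | −2 | 1 |

There is no directed cycle, and the negative edges form an undirected triangle. Thus $n_0=3$ and (S3) has one iteration. If the passes take the edges in decreasing order of their initial vertices, the labels change as follows.

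| after | $d(1)$ | $d(2)$ | $d(3)$ | $d(4)$ | $d(5)$ |
|---|---|---|---|---|---|
| first **Dijkstra** | 0 | 2 | ∞ | ∞ | 3 |
| first **Pass** | 0 | 2 | 1 | 0 | 3 |
| second **Pass** | 0 | 2 | 1 | −1 | 1 |
| second **Dijkstra** | 0 | 2 | 1 | −1 | 0 |

The last row gives the distances, and (S4) returns $p(v)=v-1$ for $v=2,\dots,5$.

## 4. Conclusion

The time bound and the iteration bound of Nakayama and Anazawa both follow from one fact: when two passes separate the calls to Dijkstra's method, those calls get stuck on a fixed path only at vertex-disjoint negative edges. Consequently $\nu+1\le\lfloor n_0/2\rfloor+1$ calls, with linear additional work per call, find the shortest paths from a source in any conservative network, whatever subgraph its negative edges form.
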